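# Exponential Lower Bounds for Output-Feedback Control of a Sampled Planar Integrator with a State-Based Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmuck and Zareian synthesize output-feedback controllers for temporal specifications over unobservable predicates, at a cost exponential in the number $N$ of abstract states. We show that exponential cost is unavoidable for their own motivating task, in which a robot alternates between pick-up and drop-off and avoids obstacles. This holds even for the disturbed planar integrator, with either a bounded-error position sensor or a sensor that reports rectangular tiles.

We prove two lower bounds. (I) Deciding whether a controller exists is EXPTIME-hard and requires time $2^{\Omega(N)}$, without any complexity assumption. (II) Some solvable instances require $2^{\Omega(N)}$ states in every finite-state controller. Both bounds apply to the continuous-state system as well as to its grid abstraction, where they are tight up to the constant in the exponent. In contrast, the exact observer of the abstraction has only $O(N^2)$ states. The hard instances have a non-convex pick-up region and a disturbance proportional to the grid width. As in the original framework, predicates are evaluated at sampling instants only.

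## I. Introduction

Abstraction-based control replaces a continuous plant by a finite model, solves a game on that model, and refines the winning strategy to the plant [2]. If only outputs are measured, one can either design an observer before abstracting [3], [4], or solve a partial-observation game afterwards [5]–[7].

Schmuck and Zareian [1] extended the second route to arbitrary specifications in linear temporal logic (LTL) over predicates that the controller cannot observe. Their motivating example is a planar robot that must visit a pick-up region and a drop-off region repeatedly without hitting obstacles. The robot senses either the floor tile below it [1, Fig. 1] or its position up to an error $\varepsilon$ [1, Fig. 2]. Their algorithm contains one determinization step, which is exponential in the size of the abstraction.

For arbitrary finite systems, exponential cost has long been known to be necessary, even for safety [8], [9]. These results say little about the robot, because they rely on exponentially many possible state estimates. For an integrator with box-shaped disturbances and box-shaped measurement sets, every state estimate is a rectangle. Obstacle avoidance and fixed specifications over the outputs are then solvable in polynomial time. One might hope that the algorithm of [1] can be improved in the same way on such plants.

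We show that it cannot. For the sampled integrator with either sensor, and for the fixed pick-up and drop-off formula,

- (I) every algorithm that decides solvability needs time $2^{\Omega(N)}$ on instances with $N$ grid cells, and
- (II) a controller can need $\Omega(N)$ bits of memory, although the state estimate takes only $O(\log N)$ bits.

The reason is that the controller must also know *which of the possible positions may have been reached without a pick-up*. We make this set simulate an alternating Turing machine, using a constant number of grid cells per tape cell. The machine is encoded by small holes in the pick-up region.

Sec. III states the results and their restrictions. Sec. IV constructs a hard combinatorial game, and Sec. V embeds it in the plane, once for each sensor. The longer proofs are in the appendix.

## II. Preliminaries

**Notation.** We write $[a;b]=[a,b]\cap\mathbb Z$ and use $|\cdot|$ for the maximum norm on $\mathbb R^2$. The closed square with centre $x$ and radius $r$ is $B(x,r)$, and $B(r)=B(0,r)$. A *rectangle* is a product of two intervals. Sums of sets are Minkowski sums.

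**Systems.** We consider the integrator $\dot\xi\in u+B(\omega)$ sampled with period one:
$$x_{k+1}\in x_k+u_k+B(\omega),\qquad u_k\in B(M),\qquad y_k\in H(x_k),\qquad x_0\in X_0. \tag{1}$$
Here $X_0$ is a rectangle, and $H$ is one of two sensors.

- A *position sensor* has $H(x)=B(x,\varepsilon)$.
- A *tile sensor* is given by a finite partition of the plane into rectangles, called tiles. It reports the tile that contains $x$.

**Specifications.** The predicates $\mathsf{pick}$, $\mathsf{drop}$ and $\mathsf{obs}$ are disjoint finite unions of rectangles. The workspace $\Theta$ is a compact rectangle with $X_0$ in its interior, and $\mathsf{obs}$ contains all points outside this interior. The specification is
$$\psi=\square\neg\mathsf{obs}\ \wedge\ \square\lozenge\,\mathsf{pick}\ \wedge\ \square\lozenge\,\mathsf{drop}.$$
Thus $x_0x_1\dots$ must avoid $\mathsf{obs}$ and visit each of the other two regions infinitely often.

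**Control Problem.** The above data form a *robot problem* $\mathcal P$. A controller maps each output sequence $y_0\dots y_k$ to an input $u_k$. It *solves* $\mathcal P$ if all closed-loop paths satisfy $\psi$. A *finite-state* controller has a finite set $\Xi$ of states, an initial state, and an arbitrary map that assigns an input and a next state to each pair of a state and an output.

The *knowledge set* $\mathcal K_k$ consists of the endpoints of all path prefixes compatible with $y_0u_0\dots y_k$. The *predicted set* for time $k+1$ is $\mathcal K_k+u_k+B(\omega)$. If a predicted set meets $\mathsf{obs}$ along some closed-loop output sequence, the controller is not a solution.

**Grid Abstraction.** We use the abstraction $\widehat S$ of [1, Sec. IV], with initial states restricted to the cells that meet $X_0$. Cover the plane by the closed square cells of the grid $\eta\mathbb Z^2$, and let $\Theta$ be a union of $N$ cells.

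- The states are these $N$ cells, together with an overflow state that represents all other cells and is labelled $\mathsf{obs}$.
- The inputs are $\widehat U=B(M)\cap\eta\mathbb Z^2$. The successors of a cell $\hat x$ under $u$ are the cells that meet $\hat x+u+B(\omega)$.
- With a tile sensor, $\hat x$ may output any tile that it meets. With a position sensor, it may output any cell that meets $\hat x+B(\varepsilon)$. These outputs form the set $\widehat Y$.
- At each visit, $\hat x$ may carry the label of any of its points.

An abstract controller *solves* $\widehat S$ if all labellings of all its paths satisfy $\psi$. Composing it with a fixed quantizer of the outputs gives a solution of $\mathcal P$ with the same number of states. Indeed, replacing each $x_k$ by a cell containing it turns a concrete closed-loop path into an abstract one that admits the same labels.

## III. The Cost of Unobservable Predicates

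We first record what the standard constructions give. In the following statement, "polynomial" refers to $N+|\widehat U|+|\widehat Y|$. The proof is in App. A.

**Proposition 1.** *Let $\widehat S$ be the grid abstraction of a robot problem.*

*(a) Let $\varphi$ be a fixed LTL formula whose propositions are sets of abstract outputs. Then solvability of $\square\neg\mathsf{obs}\wedge\varphi$ on $\widehat S$ is decidable in polynomial time, and $O(N^2)$ controller states suffice.*

*(b) Solvability of $\psi$ on $\widehat S$ is decidable in time $2^{O(N)}$ times a polynomial, and $2^{O(N)}$ controller states suffice.*

Part (a) covers the two kinds of specification treated in [5] and [6], namely avoidance of unsafe states and formulas over observables. Our main result shows that the gap between (a) and (b) is real.

**Theorem 1.** *There is a constant $\kappa>0$ with the following property. For each of the two sensor types there is a family of robot problems $\mathcal P$ with grid abstractions $\widehat S$, each described by $N^{O(1)}$ bits, such that:*

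*(i) $\mathcal P$ is solvable if and only if $\widehat S$ is solvable.*

*(ii) Deciding solvability on the family is EXPTIME-hard, and no deterministic Turing machine does so in time $O(2^{\kappa N})$.*

*(iii) The family has solvable members with arbitrarily large $N$ for which every finite-state solution of $\mathcal P$ has at least $2^{\kappa N}$ states.*

*In both families, $\omega/\eta$ is constant and the complement of $\mathsf{obs}$ consists of a bounded number of rectangles. For the position sensor, $X_0$ is a single point, $M=6\varepsilon$, and $N$ is of order $(\varepsilon/\omega)^2$. For the tile sensor, the number of tiles is bounded, $X_0$ is a tile, and $M$ is the diameter of $\Theta$.*

Together with Prop. 1(b), this shows that solving $\psi$ on grid abstractions of (1) is EXPTIME-complete, with worst-case controller size $2^{\Theta(N)}$. The lower bounds concern $\mathcal P$ itself, with real-valued inputs and outputs, so a different abstraction technique cannot avoid them. Part (iii) also limits observer-based designs. An observer quantized to polynomially many values, combined with an automaton of polynomial size, cannot solve all solvable instances.

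**Scope.** The pick-up region in our instances has $O(N)$ holes, and the constant $\kappa$ is very small. The robot passes over obstacles between sampling instants, which the semantics of [1] permits. We make no claim about convex pick-up regions, about predicates enforced between samples, or about refining the grid for one fixed problem.

## IV. Constructing Hard Clearing Games

This section isolates the combinatorial core of the proof. We define a game on sets of points and show that it is hard even if points move only a bounded distance per round. We then draw these moves as well-separated curves.

**Clearing Games.**

**Definition 1.** A *clearing game* consists of a set $I\subset\mathbb Z^2$ of $m$ *sites* and relations $R_{a,b}\subseteq I\times I$ for $a\in[1;p]$ and $b\in\{-1,1\}$. It is *$\beta$-local* if $|i-j|\le\beta$ for every pair $(i,j)$ in any of these relations.

In round $t\geq1$, Cleaner chooses a *move* $a_t$, and then Spoiler chooses an *answer* $b_t$. A *play* is a finite or infinite sequence of rounds. It defines sets $A_0=I$ and $A_t=R_{a_t,b_t}(A_{t-1})$. Cleaner's goal is to reach $A_t=\emptyset$.

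This is a reachability game on the subsets of $I$, so one of the players has a winning strategy. A *thread* of a play is a sequence of sites $i_0i_1\dots$ with $(i_{t-1},i_t)\in R_{a_t,b_t}$ for all its rounds. By König's lemma, a play has a thread if and only if all its sets $A_t$ are non-empty. In Sec. V, threads will correspond to robot paths that avoid $\mathsf{pick}$.

**Lemma 1.** *There are an EXPTIME-hard language $L\notin\mathrm{DTIME}(2^n)$ and positive integers $p,\beta$ such that the following holds. From a word $w$ of length $n$ one can compute in polynomial time a $\beta$-local clearing game $\mathcal G_w$, with $p$ moves and $m=\Theta(n)$ sites, such that*

*(a) Cleaner has a winning strategy if and only if $w\in L$, and*

*(b) in every play, $A_t\ne\emptyset$ for all $t\le 2^n$.*

*The sites can be placed in $[0;\lceil\sqrt m\,\rceil]^2$, or alternatively in $[0;m-1]\times\{0\}$.*

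The proof is in App. B. The set $A_t$ encodes a circular tape that rotates under a fixed head. Cleaner announces each transition, and a false announcement activates an error site.

**Tracks.** Let $E=\{(i,j)\in I\times I: |i-j|\le\beta\}$. We call $i$ the *source* and $j$ the *target* of $e=(i,j)$. Number the vectors in $[-\beta;\beta]^2$ from $1$ to $G=(2\beta+1)^2$, and let $g(e)$ be the number of $j-i$. Put
$$D=80(G+1),\qquad T=\beta D,\qquad \rho_e=80\,g(e)\cdot(1,1).$$
The constants $D$ and $T$ do not depend on $w$. The *track* of $e$ is the sequence $Z_t(e)$, $t\in[0;4T]$, obtained by linear interpolation between
$$\begin{aligned}
Z_0(e)&=Di, & Z_T(e)&=Di+\rho_e, & Z_{2T}(e)&=D(j_1,i_2)+\rho_e,\\
Z_{3T}(e)&=Dj+\rho_e, & Z_{4T}(e)&=Dj.
\end{aligned}$$

A *pattern* is a map $Z:E\to\mathbb R^2$. Two patterns $Z,Z'$ are *close* if $|Z(e)-Z'(e)|\le1$ for all $e$. A pattern *separates sources* if $|Z(e)-Z(e')|\ge40$ whenever $e$ and $e'$ have different sources. Separating targets is defined in the same way.

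**Lemma 2.** *(a) The patterns $Z_t$ and $Z_{t+1}$ are close.*

*(b) $Z_t$ separates sources for $t\le T$ and targets for $t\ge T$. Moreover, $|Z_T(e)-Z_T(e')|\ge80$ for $e\neq e'$.*

*(c) Let $Z,Z'$ be close patterns, and suppose that*
$$|\zeta-Z(e)|\le12,\qquad |\zeta'-Z'(e')|\le12,\qquad |\zeta-\zeta'|\le10.$$
*If $Z$ separates sources, then $e$ and $e'$ have the same source. The same holds for targets.*

*Proof.* (a) Each of the four legs of a track has length at most $\beta D=T$.

(b) For $t\le T$, tracks with different sources are at distance at least $D-80G=80$. The same holds for $t\ge3T$ and different targets.

Now let $t\in[T;3T]$ and $e\ne e'$. If $g(e)=g(e')$, the two tracks differ by a non-zero vector of $D\mathbb Z^2$. Otherwise, consider the second coordinate if $t\le2T$ and the first if $t\ge2T$. In that coordinate the two points are congruent to $80g(e)$ and $80g(e')$ modulo $D$. They therefore differ by a non-zero multiple of $80$.

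(c) We have $|Z(e)-Z(e')|\le12+10+12+1<40$. ∎

## V. Embedding Clearing Games in the Plane

In both constructions, $\omega=4$ and the complement of $\mathsf{obs}$ is a union of disjoint closed rectangles, called *platforms*. A platform is only slightly larger than the predicted set that must fit on it, so the controller has to aim at its centre. Most platforms belong to $\mathsf{pick}$, except for *holes* at the points of a pattern. A path can avoid $\mathsf{pick}$ only by moving from hole to hole, and Lemma 2(c) then forces it to follow the tracks.

Two difficulties remain. The controller must be prevented from running a round backwards, although its input set is symmetric. Also, Spoiler's answer must be chosen by the environment. The two sensors need different mechanisms for this.

### A. The Position Sensor

Place the sites of $\mathcal G_w$ in $[0;\lceil\sqrt m\,\rceil]^2$, and set
$$\varepsilon=D(\lceil\sqrt m\,\rceil+1),\qquad M=6\varepsilon,\qquad \eta=\tfrac14,\qquad X_0=\{0\}.$$

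**Layout.** We define a set $V\subset\mathbb Z^2$ of *nodes* and a pattern $Z^v$ for each node $v$ (see Fig. 1).

- The *spine* consists of $s_t=(2t,0)$ for $t\in[-3T;T+4p]$. The pattern of $s_t$ is $Z_{4T+t}$ if $t<0$ and $Z_{\min(t,T)}$ if $t>0$. The node $s_0$ is the *hub*.
- The *landing nodes* are $\ell_{a,b,r}=(2T+8a,\ b(3+2r))$ for $a\in[1;p]$, $b=\pm1$ and $r\in[0;40]$. The pattern of $\ell_{a,b,r}$ maps $e$ to $Z_T(e)$ if $e\in R_{a,b}$, and to $Z_T(e)+(40-r,0)$ otherwise.
- The *return nodes* are $(2t,\pm85)$ for $t\in[-3T-1;T+4p]$ and $(-6T-2,\,2t+1)$ for $t\in[-43;42]$. Their pattern is $Z_T$.

```
 +-----------------<----------------+-----+-- ... --+
 |                                  |     |         |  landing nodes, b = +1
 v                                  :     :         :
 +-->-- spine -->-- hub -->---------o-----o-- ... --o  gates, a = 1,...,p
 ^                                  :     :         :
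 |                                  |     |         |  landing nodes, b = -1
 +-----------------<----------------+-----+-- ... --+
```
*Fig. 1. The node set. Consecutive nodes on solid lines are at distance 2. The dotted gaps have length 3, which corresponds exactly to the input bound.*

The nodes $s_t$ with $t>0$ are *outbound*. All other nodes except the hub are *inbound*. The pattern of the hub is read as $Z_0$ next to an outbound node and as $Z_{4T}$ next to an inbound node. Both map $(i,i)$ to $Di$.

Two nodes are *neighbours* if their distance is at most $3$. A spine node $s_t$ with $|t-T-4a|\le1$ is a *gate* for the move $a$. No node is a gate for two moves. The coordinates and Lemma 2 give the following facts.

- **(G1)** An outbound and an inbound node are neighbours only if they are a gate for some $a$ and a node $\ell_{a,b,0}$.
- **(G2)** All other pairs of neighbours have close patterns.
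- **(G3)** Outbound patterns separate sources, and inbound patterns separate targets. All pattern points have norm at most $\varepsilon-40$.

A step from a gate for $a$ to $\ell_{a,b,0}$ is called a *jump*. It represents the round $(a,b)$.

**Predicates.** The platform of $v$ is $B(c_v,\varepsilon+5)$, where $c_v=2\varepsilon v$. Distinct nodes are at distance at least $2$, so the platforms are disjoint. The platform of the hub is $\mathsf{drop}$. The platform of any other node $v$ belongs to $\mathsf{pick}$, except for the holes $B(c_v+Z^v(e),\frac12)$ with $e\in E$.

Let $\Theta$ be the smallest rectangle with integer corners that has all platforms in its interior. The set $V$ does not depend on $w$, so $N$ is of order $\varepsilon^2$ and hence of order $m$.

The measurement error addresses both difficulties. By shifting the measurement two units upwards, the environment makes a downward step across a dotted gap either inadmissible or unsafe, and vice versa. At a gate it can thus select $b$, but it cannot block both directions. After a jump it can block the way back.

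**Proposition 2.** *The resulting problem $\mathcal P$ and its abstraction $\widehat S$ have the following properties.*

*(a) If Cleaner wins $\mathcal G_w$, then $\widehat S$ is solvable.*

*(b) If Spoiler wins $\mathcal G_w$, then $\mathcal P$ is not solvable.*

*(c) Every finite-state solution of $\mathcal P$ has at least $2^n/(m|V|)$ states.*

The proof is in App. C.

### B. The Tile Sensor

A tile sensor gives the environment no measurement to shift. We instead give the knowledge sets incomparable shapes, so that each fits only on the platforms intended for it.

Place the sites in $[0;m-1]\times\{0\}$. Put $\Lambda=Dm$ and $\mu(t)=\min(t,4T-t)$. Every track starts and ends on the horizontal axis, so Lemma 2(a) and the definition of the tracks give
$$Z_t(e)\in[0,\Lambda-80]\times[-\mu(t),\mu(t)]. \tag{2}$$

**Keys.** The node set $V$ now consists of the triples $(a,b,t)$ with $a\in[1;p]$, $b=\pm1$ and $t\in[0;4T]$. A node with $t=4T$ is *final*, and its successors are all nodes $(a',b',0)$. Any other node $(a,b,t)$ has the single successor $(a,b,t+1)$.

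Give all final nodes the rank $\nu=1$. Give the remaining nodes the distinct ranks $2,\dots,J$, where $J=8pT+1$, in such a way that $\mu(t)$ is non-decreasing in the rank. Let $\gamma=1/(2J)$. The *key* of $v=(a,b,t)$ is
$$K_v=[-\lambda_v,\lambda_v]\times[-h_v,h_v],\qquad \lambda_v=\Lambda-\gamma\nu(v),\qquad h_v=\tfrac12+\mu(t)+\gamma\nu(v).$$
Put $o_v=(0,2b)$ if $t=0$, and $o_v=0$ otherwise. Since $\gamma\nu\le\frac12$, we have the following.

- **(K1)** If $\nu(v)\ne\nu(v')$, then $\lambda_v\ge\lambda_{v'}+\gamma$ or $h_v\ge h_{v'}+\gamma$.
- **(K2)** If $v'$ is a successor of $v$, then $o_{v'}+K_{v'}\subseteq K_v+B(3)$.

**Layout.** The platform of a node $v'$ is $\pi_{v'}+K_v+B(4+\gamma/2)$, where $v$ is any predecessor of $v'$. All predecessors have the same key. The nodes $(a,1,0)$ and $(a,-1,0)$ share a platform, and every other node has its own.

We add two further platforms, the *refuges*, which are translates of $[-\Lambda/2-5,\Lambda/2+5]\times[-6,6]$. All platform centres are integer points on the vertical axis, and the platforms are stacked with gaps between $1$ and $2$. They lie in the interior of a rectangle $\Theta$ with integer corners, width $2\Lambda+12$, and height independent of $w$.

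**Tiles and Predicates.** The tile of node $v$ is $c_v+K_v$, where $c_v=\pi_v+o_v$. By (K2) it lies on the platform of $v$. The two tiles on a shared platform are disjoint, because their half-heights are at most $1$. The rest of $\Theta$ is cut into a bounded number of *short* tiles, of width at most $\Lambda$ and height at most $2$. Four more tiles cover the outside of $\Theta$.

The region $\mathsf{drop}$ consists of one refuge and the platforms of the final nodes. The region $\mathsf{pick}$ consists of all other platforms, except for the holes
$$B\big(c_v+Z_t(e),\tfrac12\big),\qquad v=(a,b,t),\quad t<4T,\quad e\in R_{a,b}.$$
Let $X_0$ be the tile of a final node, let $M$ be the diameter of $\Theta$, and let $\eta=\gamma/8$. Again $N$ is of order $m$.

**Proposition 3.** *This problem and its abstraction also satisfy (a)–(c) of Prop. 2.*

The proof is in App. D.

### C. Proof of Theorem 1

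For each sensor, take the problems constructed from the games $\mathcal G_w$. Each problem and its abstraction are computable from $w$ in polynomial time, and $N$ is of order $n=|w|$. Fix $C$ with $N\le Cn$ for both sensors and all $n\geq1$, and put $\kappa=1/(2C)$.

If $w\in L$, then $\widehat S$ is solvable by Lemma 1(a) and part (a) of Prop. 2 or 3, and so $\mathcal P$ is solvable. If $w\notin L$, then $\mathcal P$ is not solvable by part (b), and so neither is $\widehat S$. This proves (i) and EXPTIME-hardness.

An algorithm with running time $O(2^{\kappa N})$ would decide $L$ in time $n^{O(1)}+O(2^{n/2})$. This contradicts $L\notin\mathrm{DTIME}(2^n)$ and proves (ii).

Finally, $L$ is infinite and $|V|$ is constant. For all long enough $w\in L$, part (c) gives the lower bound $2^n/(m|V|)\ge2^{n/2}\ge2^{\kappa N}$. This proves (iii). ∎

## VI. Related Work

The control problem, both sensors and the abstraction are taken from [1], which gives an algorithm but no lower bound. Earlier abstraction-based methods treat safety [5], specifications over observables [6], or detectable abstractions [7]. Prop. 1(a) and Thm. 1 show that, on one and the same class of plants, the step from the first two settings to that of [1] costs an exponential.

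For games on arbitrary graphs, Reif [8] introduced the knowledge-set construction and the simulation of alternating machines by games of incomplete information. Berwanger and Doyen [9] show EXPTIME-completeness for safety, and Chatterjee and Doyen [10] study objectives that the player cannot observe. These reductions are free to choose the transition graph. In our setting the dynamics are fixed and translation invariant, and safety is polynomial.

Without Spoiler, a clearing game is the mortality problem for non-deterministic automata. That problem is PSPACE-complete [11], and shortest mortal words can be exponentially long [11], [12]. Lemma 1 is a two-player, local variant proved by standard techniques. The new part of this paper is its embedding into (1) with linear overhead.

In motion planning under uncertainty, Natarajan [13] proved PSPACE-hardness and Canny and Reif [14] proved NEXPTIME-hardness. The idea of storing a computation in the set of possible positions goes back to these works. Both use three dimensions and compliant motion, in which contact with walls alters the dynamics. For planar compliant motion, Donald [15] identifies tractable subclasses. Shimanuki and Axelrod [16] prove NP-hardness in the plane when the obstacles are uncertain. Our robot moves in the plane, knows the map and has no contact dynamics. We know of no earlier exponential lower bound in the number of grid cells for such a plant.

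## Appendix

### A. Proof of Prop. 1

(a) The cells that meet a given rectangle form a rectangular array. Hence the initial cells form such an array, and so do the cells compatible with an output and the successors of an array. Arrays are closed under intersection. Every abstract knowledge set is therefore one of at most $N^2$ arrays, as long as the overflow state is not reachable.

Apply the knowledge-set construction [8]. The controller loses as soon as it may reach the overflow state or a cell that meets $\mathsf{obs}$. Take the product with a deterministic parity automaton for $\varphi$. The result is a game of polynomial size with a fixed number of priorities. It can be solved in polynomial time, and a positional winning strategy gives a controller with $O(N^2)$ states.

(b) We use the breakpoint construction [17]. A position consists of the knowledge set $\mathcal K$, a current goal ($\mathsf{pick}$ or $\mathsf{drop}$), and a set $O\subseteq\mathcal K$, which is initially empty. Let $\mathcal K'$ be the next knowledge set. If $O\ne\emptyset$, then $O'$ consists of the successors of $O$ in $\mathcal K'$ that are not contained in the goal region. If $O=\emptyset$, the goal is switched and $O'=\mathcal K'$.

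If $O$ is empty infinitely often, every compatible path visits cells inside both regions infinitely often. Otherwise, König's lemma gives a compatible path that eventually avoids the cells inside one region. Some labelling of this path violates $\psi$. Adding the losing condition from (a), we obtain an equivalent Büchi game with $2^{O(N)}$ controller positions. Büchi games have positional winning strategies and are solvable in polynomial time. ∎

### B. Proof of Lemma 1

We use two published facts. The class $\mathrm{DTIME}(2^{O(n)})$ strictly contains $\mathrm{DTIME}(2^n)$ [18]. It also equals the class of languages accepted by alternating Turing machines in space $O(n)$ [19]. By padding, it contains an EXPTIME-hard language. Taking a disjoint union, we obtain a language $L$ in this class that is EXPTIME-hard and not in $\mathrm{DTIME}(2^n)$.

**The Machine.** Fix an alternating machine for $L$ with states $Q$, tape alphabet $\Gamma$, accepting state $q_{\rm acc}$, and one tape of $n+2$ cells. Let it first run a binary counter on an extra track, so that it never accepts within $2^n$ steps.

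For $q\ne q_{\rm acc}$, write its transitions as $\delta(q,\sigma,f,b)=(q',\sigma',d)$. Here $f\in\{0,1\}$ is an existential choice, $b=\pm1$ is a subsequent universal choice, and $d\in\{-1,0,1\}$ is the head move. Rejecting states loop.

Let $\chi_0$ be the initial configuration on $w$, and let $\chi^{f,b}$ be the successor of a configuration $\chi$. Call $\chi$ *good* if the existential player can force $q_{\rm acc}$ from it. Then $w\in L$ if and only if $\chi_0$ is good.

**The Game.** The sites form a *register* $Q\cup\{\bot\}$ and *blocks* $\{r\}\times\Gamma$ for $r\in\mathbb Z_{n+2}$. The set $\operatorname{code}(\chi)$ contains the state of $\chi$ and, for each $r$, the site $(r,\tau)$, where $\tau$ is the symbol $r$ cells to the right of the head, counted cyclically. Cleaner has the following moves.

- *Reset.* Every register site is sent to the state of $\chi_0$. Every site of block $r$ is sent to the site of $\operatorname{code}(\chi_0)$ in block $r$.
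- *Step $(q,\sigma,f)$*, for $q\neq q_{\rm acc}$. Given the answer $b$, let $\delta(q,\sigma,f,b)=(q',\sigma',d)$. The site $q$ is sent to $q'$, and every other register site to $\bot$. For $r\ne0$, the site $(r,\tau)$ is sent to $(r-d,\tau)$. The site $(0,\tau)$ is sent to $(-d,\sigma')$, and also to $\bot$ if $\tau\ne\sigma$.
- *Erase.* For $r\ne0$, the site $(r,\tau)$ is sent to $(r-1,\tau)$. Every register site other than $q_{\rm acc}$ is sent to $\bot$ and to all sites of block $-1$. The site $q_{\rm acc}$ and the sites of block $0$ have no successors.

Reset and erase ignore the answer. The number of moves does not depend on $w$.

**Correctness.** Suppose that $\chi_0$ is good. Cleaner resets and obtains exactly $\operatorname{code}(\chi_0)$. She then announces the true state and scanned symbol in each step, and chooses $f$ so as to force acceptance. The current set remains the code of the current configuration. Once the state is $q_{\rm acc}$, a sequence of $n+2$ erase moves empties the set.

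For the remaining claims, say that $A$ *guards* $\chi$ if $A$ meets every block, and $\bot\in A$ or $\operatorname{code}(\chi)\subseteq A$. The set $I$ guards $\chi_0$. Suppose that $A$ guards a configuration $\chi$ whose state is not $q_{\rm acc}$. Then $A$ contains a register site other than $q_{\rm acc}$, and the three kinds of move act as follows.

- After a reset, the image of $A$ is $\operatorname{code}(\chi_0)$, which guards $\chi_0$.
- After an erase, the image meets every block and contains $\bot$. It therefore guards $\chi_0$.
- After a step $(q,\sigma,f)$ with answer $b$, the image meets every block. It contains $\bot$ if $\bot\in A$, or if $q$ and $\sigma$ are not the state and scanned symbol of $\chi$. Otherwise it contains $\operatorname{code}(\chi^{f,b})$. In all cases it guards $\chi^{f,b}$.

By induction, for $t\le2^n$ the set $A_t$ guards a configuration reachable from $\chi_0$ in at most $t$ steps. This proves (b).

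If $\chi$ is not good, then for every $f$ there is an answer $b$ such that $\chi^{f,b}$ is not good. So if $\chi_0$ is not good, Spoiler can ensure that every $A_t$ guards a configuration that is not good. This completes the proof of (a).

**Locality.** List the register first, followed by the blocks $0,1,-1,2,-2,\dots$. Related sites lie in groups at most three places apart in this list. If the sites are numbered in this order, the numbers of related sites differ by at most $\beta=4\max(|\Gamma|,|Q|+1)$. Place the sites in this order along a row, or along a path that snakes through the square. Consecutive sites are at distance one, so the game is $\beta$-local. ∎

### C. Proof of Prop. 2

**Part (a).** Identify state cells and output cells with their centres. Along every abstract path,
$$|x_{k+1}-x_k-u_k|\le4+\eta,\qquad |x_k-y_k|\le\varepsilon+\eta.$$

*Inputs.* The controller stores a node $v_k$, starting at the hub. Let $o_k$ be the vector $y_k-c_{v_k}$ with each coordinate clamped to $[-5,5]$. The controller chooses $v_{k+1}$ in one of two ways.

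- It takes a node at distance $2$ from $v_k$.
- It jumps from $s_{T+4a}$ to $\ell_{a,b,0}$, where $b=1$ if the second coordinate of $o_k$ is non-negative and $b=-1$ otherwise.

It then applies $c_{v_{k+1}}-c_{v_k}-o_k$, rounded towards zero to $\eta\mathbb Z^2$. In the first case the norm of this input is at most $4\varepsilon+5\le M$. In the second it is at most $6\varepsilon=M$, by the choice of $b$.

*Safety.* Put $\zeta_k=x_k-c_{v_k}$, so that $|\zeta_0|\le\eta$. Suppose that $|\zeta_k|\le\varepsilon+5$. We claim that $|\zeta_k-o_k|\le\varepsilon+\eta$. This is clear in an unclamped coordinate. In a coordinate clamped to $5$, the difference is at most $\varepsilon$, and it is at least the corresponding coordinate of $x_k-y_k$. The case of $-5$ is symmetric.

The vector $\zeta_{k+1}$ differs from $\zeta_k-o_k$ by at most $4+2\eta$. Hence
$$|\zeta_{k+1}|\le\varepsilon+4+3\eta,\qquad |\zeta_{k+1}-\zeta_k|\le10. \tag{3}$$
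As $\eta=\frac14$, induction shows that the whole cell of $x_k$ lies on the platform of $v_k$ at all times.

*Strategy.* A *lap* for the move $a$ leads from the hub along the spine to $s_{T+4a}$ and jumps to $\ell_{a,b,0}$. It continues through the landing nodes and the return nodes to $s_{-3T}$, and then along the spine to the hub. The controller follows Cleaner's winning strategy with one lap per round, treating $b$ as Spoiler's answer. Whenever $A_t=\emptyset$, it starts a new play from $I$. Every lap visits $\mathsf{drop}$.

*Visits to $\mathsf{pick}$.* Suppose that some labelled path carries no label $\mathsf{pick}$ from some time on, and consider a complete play that starts later. Away from the hub, the cell of $x_k$ must meet a hole. So $\zeta_k$ is within $1$ of $Z^{v_k}(e_k)$ for some $e_k\in E$. At the hub, (3) and Lemma 2(a) place $\zeta_k$ within $1+10+1=12$ of $Di$, where $i$ is the target of $e_{k-1}$. There we put $e_k=(i,i)$.

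Consider a lap for the round $(a,b)$ that starts with $e_k=(i,i)$ and ends with $(j,j)$. By (G2), (G3) and Lemma 2, the source of $e_k$ is $i$ up to the jump, and its target is $j$ after the jump.

Let the jump take place from time $k$ to $k+1$. The points $Z_T(e_k)$ and $Z^{v_{k+1}}(e_{k+1})$ are within $12$ of each other. By Lemma 2(b), each displaced point $Z_T(e)+(40,0)$ is at distance at least $40$ from all points of $Z_T$. Thus $e_{k+1}\in R_{a,b}$, and Lemma 2(b) then gives $e_{k+1}=e_k$. It follows that $(i,j)\in R_{a,b}$.

The sites at the hub therefore form a thread of a play that ends with $A_t=\emptyset$. This is impossible, so the controller solves $\widehat S$.

**Parts (b) and (c).** Fix a solution of $\mathcal P$ and any strategy of Spoiler. We construct a play that follows this strategy and has no thread.

*Outputs.* The environment first reports $y_k=u_0+\dots+u_{k-1}$. This gives $\mathcal K_k=B(y_k,\min(4k,\varepsilon))$. The predicted set for time $k_0=\varepsilon/4+1$ is thus a square of radius $\varepsilon+4$.

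Let $k\ge k_0$, and suppose that the predicted set for time $k$ is $B(\bar x_k,\varepsilon+4)$. It is connected and avoids $\mathsf{obs}$, so it lies on the platform of a single node $v_k$. Hence $|\bar x_k-c_{v_k}|\le1$. The environment reports $y_k=c_{v_k}+o_k$, where now

- $o_k=(0,2b)$ if $v_k$ is a gate for $a$, and $b$ is Spoiler's answer to $a$ after the jumps made so far;
- $o_k=(0,2b)$ if $v_k=\ell_{a,b,0}$;
- $o_k=0$ otherwise.

Since $|y_k-\bar x_k|\le3$, we get $\mathcal K_k=B(y_k,\varepsilon)$. The next predicted set is $B(y_k+u_k,\varepsilon+4)$, so the construction continues. It yields
$$|c_{v_{k+1}}-c_{v_k}-o_k-u_k|\le1. \tag{4}$$

*Possible steps.* By (4), we have $2\varepsilon|v_{k+1}-v_k|\le6\varepsilon+3$. So $v_k$ and $v_{k+1}$ are neighbours. If $o_k=(0,2b)$, the second coordinate of $v_{k+1}-v_k$ cannot be $-3b$, because (4) would then require $|u_k|\ge6\varepsilon+1$.

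Consequently every jump uses Spoiler's answer. By (G1), every way from an inbound to an outbound node passes through the hub. The jumps form a finite or infinite play that follows Spoiler's strategy.

*The play has no thread.* Suppose that $i_0i_1\dots$ is a thread. Cut the times $k\ge k_0$ into segments at the visits to the hub. Each segment contains at most one jump. If it contains one, its nodes other than the hub are outbound before the jump and inbound after it.

Assign $e=(i_{t-1},i_t)$ to the segment that contains the $t$-th jump. Assign $e=(i_t,i_t)$ to a segment that contains no jump and is preceded by $t$ jumps. Away from the hub, put $x_k=c_{v_k}+Z^{v_k}(e)$. At a visit to the hub after $t$ jumps, put $x_k=Di_t$.

The relative position $x_k-c_{v_k}$ does not change at a jump, because $e\in R_{a,b}$. By (G2), it changes by at most $1$ in every other step. Then (4) gives
$$|x_{k+1}-x_k-u_k|\le2+1+1=\omega.$$
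By (G3) we have $|x_k-y_k|\le\varepsilon$. In particular $x_{k_0}\in\mathcal K_{k_0}$, so some compatible prefix ends in $x_{k_0}$. We obtain a closed-loop path that avoids $\mathsf{pick}$ from time $k_0$ on, which is a contradiction.

If Spoiler's strategy is winning, every play that follows it has a thread. No solution can exist in that case, which proves (b).

*Memory.* Now let the solution have the finite state set $\Xi$, and let Spoiler always answer $1$. For $k\ge k_0$, the output $y_k$ is then a function of $v_k$. So the pair formed by $v_k$ and the controller state before reading $y_k$ determines all later such pairs.

The play has no thread. By Lemma 1(b), it has more than $2^n$ rounds, and its first $2^n$ rounds have a thread $i_0\dots i_{2^n}$. Suppose that $2^n>m|V||\Xi|$. Then there are $1\le t<t'\le2^n$ such that $i_t=i_{t'}$ and the pairs directly after jumps $t$ and $t'$ agree.

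The play then repeats the rounds $t+1,\dots,t'$ forever. Repeating $i_{t+1}\dots i_{t'}$ gives a thread of the whole play, which is a contradiction. This proves (c). ∎

### D. Proof of Prop. 3

**Part (a).** We again identify cells with their centres and round inputs towards zero to $\eta\mathbb Z^2$. The point $x_k$ is within $\eta$ of the reported tile. Before rounding, every input below is a difference of two points of $\Theta$, so all inputs are admissible. By (K2), the initial cells lie on the platform that contains $X_0$.

*Short tiles.* If a short tile is reported, the controller applies the vector from the centre of that tile to the centre of a refuge. Relative to the latter centre, the next cell lies in
$$[-\Lambda/2,\Lambda/2]\times[-1,1]+B(4+4\eta).$$
It is therefore inside the refuge, where only short tiles can be reported. From then on the controller alternates between the two refuges, and $\psi$ holds.

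*Tiles of nodes.* If the tile of a node $v$ is reported, the controller applies $\pi_{v'}-c_v$ for a successor $v'$ of $v$. If $v$ is final, it selects the shared platform of the move $a$ prescribed by Cleaner's winning strategy. As in App. C, it starts a new play whenever $A_t=\emptyset$.

The next cell lies in $\pi_{v'}+K_v+B(4+4\eta)$, which is the platform of $v'$ because $4\eta=\gamma/2$. The next reported tile is therefore short or belongs to a node of that platform. On a shared platform, this node determines the answer $b$.

It remains to consider paths on which only tiles of nodes $v_0,v_1,\dots$ are reported. They avoid $\mathsf{obs}$ and visit $\mathsf{drop}$ at every final node. The relative position $\zeta_k=x_k-c_{v_k}$ changes by at most $2+4+2\eta\le10$ per step.

Suppose that such a path carries no label $\mathsf{pick}$ from some time on, and consider a complete play that starts later. At $v_k=(a,b,t)$ we can choose $e_k\in E$ as follows.

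- If $0<t<4T$, then $\zeta_k$ is within $1$ of $Z_t(e_k)$ for some $e_k\in R_{a,b}$.
- If $t=0$, then $\zeta_k$ is within $5$ of some $Z_0(e_k)$. This allows for the holes of the other node on the platform, whose centre is at distance $4$.
- If $t=4T$, then $\zeta_k$ is within $12$ of $Di$, where $i$ is the target of $e_{k-1}$. We put $e_k=(i,i)$ and note that $Di=Z_{4T}(e_k)=Z_0(e_k)$.

Consider a round $(a,b)$ between final nodes with sites $i$ and $j$. By Lemma 2, the source of $e_k$ is $i$ up to $t=T$, and its target is $j$ from $t=T$ on. At $t=T$ this gives $(i,j)\in R_{a,b}$. We obtain a thread of a play that ends with the empty set, which is impossible.

**Parts (b) and (c).** Fix a solution of $\mathcal P$ and a strategy of Spoiler. The environment keeps $\mathcal K_k$ equal to the tile of a node $v_k$. This holds at time $0$.

Let $v=v_k$. The predicted set $c_v+u_k+K_v+B(4)$ avoids $\mathsf{obs}$, so it lies on a single platform. It is too wide for a refuge. By (K1), the platform must have been built from a key of rank $\nu(v)$. It is therefore the platform of a successor $v'$ of $v$, and
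$$|c_v+u_k-\pi_{v'}|\le\gamma/2. \tag{5}$$
By (K2) and (5), the predicted set contains the whole tile of every node on this platform.

If there is one such node, the environment reports its tile. On the shared platform of a move $a$, it reports the tile of $(a,b,0)$, where $b$ is Spoiler's answer. We count this step as the round $(a,b)$. The rounds form a play that follows Spoiler's strategy.

Suppose that this play has a thread $i_0i_1\dots$. Start at $x_0=c_{v_0}+Di_0$. At the node $v_k=(a,b,t)$ of round $s$, put
$$x_k=c_{v_k}+Z_t\big((i_{s-1},i_s)\big).$$
By (2), each $x_k$ lies in the reported tile. By (5) and Lemma 2(a),
$$|x_{k+1}-x_k-u_k|\le\gamma/2+2+1\le\omega.$$
This closed-loop path stays in the holes and in $\mathsf{drop}$, so it violates $\psi$. Hence the play has no thread, which proves (b).

If Spoiler always answers $1$, the pair of $v_k$ and the controller state again determines all later pairs. The counting argument at the end of App. C applies with rounds in place of jumps, and proves (c). ∎
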